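# Optimal Separated Control of Detectable Hidden Markov Models without Reset Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average cost control of hidden Markov models with finite state, input and output sets. Call a plant detectable if any two initial distributions that produce the same output law under some policy also produce asymptotically the same estimates of the running cost under that policy. This holds when the cost is observed, when the sensor matrix has independent rows, or when the filter is stable.

We prove that a detectable plant has an optimal stationary, deterministic, separated controller whenever its optimal average cost does not depend on the initial distribution. In particular, this applies to every detectable communicating plant. The expected cost over $n$ steps exceeds $n$ times the optimal average by at most a constant. The result holds even though the average cost optimality equation may have no bounded solution, as we show by example. For an unknown plant in a finite, jointly detectable family of communicating plants, we obtain excess cost $O(\log n)$ without identifiability or mixing conditions.

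## 1 Introduction

Frankpitt and Baras [12] propose an adaptive controller for a hidden Markov plant in which the input is computed from an information state. They use primitive matrices and persistently randomized inputs to dispense with the reset conditions of [11], and they approximate a risk-sensitive controller on a receding horizon. Their program raises a question that arises even when the model is known. Without resets, mixing or persistent randomization, is there a fixed function of the information state that is optimal in the long run? We answer this for detectable plants under the average cost criterion, which is the risk-neutral limit of the exponential criterion.

With full observation, it suffices that the states communicate (Bather [4]). With partial observation, nearly optimal policies always exist [20], and they can be chosen with finite memory [7]. Exactly optimal stationary policies are harder to obtain; see the survey [2].

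The usual route is to prove that differences of discounted values stay bounded and then pass to the optimality equation. This has been done under Platzman's conditions [19], and under renewal, coupling, positivity and contraction conditions [5, 10, 13, 16]. Recent work treats an accessibility condition [8] and the value of plants that reveal their state [3]. For a finite family of unknown plants, logarithmic regret is proved in [14], assuming a bounded solution of the optimality equation and a uniform separation of the models after every history.

That route cannot give our result. Theorem 4 exhibits a communicating plant with observed costs whose discounted value differences are unbounded, so that even Schäl's condition for an optimality inequality [21] fails. We instead construct a sequential test of a guess about the state. The test can run forever at the optimal cost, and a wrong guess causes only a bounded expected loss. The existence of this test forces a modified dynamic programming recursion to stay bounded.

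Several ingredients have precedents:

- Our notion of detectability is modelled on van Handel's notion for uncontrolled filters [22].
- The random inputs that precede a test resemble the homing strategies of [9].
- The frames of Section 3 are analogues of the dark subspaces of [18].
- Lemma 4 plays the role of Mañé's lemma in ergodic optimization [15].
- Recursion (3) is of the kind used for energy games [6].
- Trying cheaper models first goes back to Kumar and Becker [17].

The rest of this section fixes notation. Section 2 describes the controller and states the results. Section 3 constructs the estimator used in the test, and Section 4 proves its convergence. Section 5 deduces the results on costs, and Section 6 concludes.

The state, input and output sets $X,U,Y$ are finite, and $N=|X|$. The plant is given by the matrices
$$M(u,y)_{xx'}=P(x_{k+1}=x',\ y_{k+1}=y\mid x_k=x,\ u_k=u).$$
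The model of [12], with transition matrices $A_u$ and sensor matrix $B$, is the case $M(u,y)=A_u\operatorname{diag}(B_{\cdot y})$. The running cost is $\phi(x,u)\in[0,1]$, and $\phi_u$ is the column vector $\phi(\cdot,u)$. Distributions are row vectors, $\mathcal P$ is the set of distributions on $X$, and $|\cdot|$ is the $\ell^1$ norm.

A policy may use past inputs, past outputs and its own random draws. Stopping times refer to this information. A deterministic policy is a map $\pi$ from finite output strings to $U$. For such a policy, $M_h$ is the product of the matrices $M(u,y)$ along the string $h$, and $\pi_h(h')=\pi(hh')$. Under the initial distribution $b$, the string $h$ has probability $bM_h\mathbf 1$.

## 2 Controller Architecture

The information state is the conditional distribution $b_k$ of $x_k$. It satisfies
$$b_{k+1}=\frac{b_kM(u_k,y_{k+1})}{b_kM(u_k,y_{k+1})\mathbf 1}.$$
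A *stationary separated controller* is a rule $u_k=\mu(b_k)$ with $\mu:\mathcal P\to U$ Borel. The dynamic programming operator is
$$Tw(b)=\min_u\Big\{b\phi_u+\sum_y bM(u,y)\mathbf 1\ \, w\Big(\frac{bM(u,y)}{bM(u,y)\mathbf 1}\Big)\Big\},$$
where outputs of probability zero are omitted. The least expected cost over $n$ steps is $V_n=T^n0$.

Let $\bar M=|U|^{-1}\sum_{u,y}M(u,y)$. A *class* is a closed irreducible set of states for $\bar M$. The plant is *communicating* if $X$ is a class. If $C$ is a class or $C=X$, the sequence $\min_{x\in C}V_n(e_x)$ is superadditive, so we may define
$$g_C=\lim_{n\to\infty}\frac1n\min_{x\in C}V_n(e_x),\qquad g=g_X. \tag{1}$$
Since $V_n(b)\ge\sum_x b_xV_n(e_x)$, no policy started in $C$ has a lower limiting average cost below $g_C$.

**Definition.** The plant is *detectable* if the following holds. Whenever a deterministic policy $\pi$ and $b,b'\in\mathcal P$ satisfy $bM_h\mathbf 1=b'M_h\mathbf 1$ for all $h$,
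$$\sum_{h\in Y^k}\big|(b-b')M_h\phi_{\pi(h)}\big|\to0\qquad(k\to\infty). \tag{2}$$

The sum in (2) is the expected absolute difference between the two filters' estimates of the cost at time $k$. Each of the following conditions is sufficient.

1. *The cost is observed:* $\phi_u=\sum_y c(u,y)M(u,y)\mathbf 1$ for some function $c$. Then every term in (2) is zero.
2. *The sensor matrix $B$ has rank $N$.* Equal output laws give $bA_u=b'A_u$ for the first input, so the filters agree from time one.
3. *Any two rows of each $A_u$ have a common positive coordinate.* The vectors $(b-b')M_h$ have zero sum, so their total norm contracts geometrically by Dobrushin's inequality. More generally, filter stability under every deterministic policy suffices.

The first two conditions place no restriction on the state transitions.

The controller is computed from value iteration truncated at zero:
$$w_0=0,\qquad w_{n+1}=\max\{0,\ Tw_n-g\}. \tag{3}$$

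**Theorem 1.** *For a detectable plant the following are equivalent.*

*(a) $g_C=g$ for every class $C$.*

*(b) $V_n(b)/n$ converges to a limit that does not depend on $b$.*

*(c) The functions $w_n$ are uniformly bounded.*

*(d) There are a stationary separated controller $\mu^*$ and a constant $H$ such that*
$$\mathbf E_b^{\mu^*}\sum_{k<n}\phi(x_k,u_k)\le ng+H\qquad\text{for all } b\in\mathcal P \text{ and all } n.$$

*When these hold, $w=\lim w_n$ is a bounded solution of $g+w\ge Tw$, and any Borel choice of a minimizing input in $Tw$ serves as $\mu^*$. In particular, every detectable communicating plant has a stationary separated controller that is average cost optimal from every initial distribution.*

The next theorem bounds the long-run price of three features of the design in [12]: randomized inputs, finite memory and risk sensitivity.

**Theorem 2.** *Suppose that the plant is detectable and satisfies (a). There is a constant $H$ such that the following hold from every initial distribution.*

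*(i) For $0\le\eta\le1/|U|$, some policy that always gives each input probability at least $\eta$ has average cost at most $g+(H+1)|U|\eta$.*

*(ii) For each $\Delta\ge1$, some policy that erases its memory every $\Delta$ steps has average cost at most $g+H/\Delta$.*

*(iii) For $\gamma\ge1$,*
$$g\le\inf_{\text{policies}}\ \limsup_{n\to\infty}\frac\gamma n\log\mathbf E\exp\Big(\frac1\gamma\sum_{k<n}\phi(x_k,u_k)\Big)\le g+\frac{H+1}{\sqrt\gamma}.$$

Now let the plant be an unknown member of a finite family with common $U$ and $Y$. Call the family *jointly detectable* if the disjoint union of its members is a detectable plant. This holds if all costs are observed through the same function $c$. It also holds if the members share $X$, $\phi$ and a sensor matrix with independent rows, and differ only in the $A_u$. In that case equal output laws force equal $X$-marginals of the two filters from time one.

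**Theorem 3.** *For every finite, jointly detectable family of communicating plants, with optimal average costs $g_i$, there are one policy and a constant $H$ such that*
$$\mathbf E\sum_{k<n}\phi(x_k,u_k)\le ng_i+H\log n\qquad(n\ge2)$$
*on every plant $i$ and from every initial distribution. If all the $g_i$ are equal, the factor $\log n$ can be removed.*

The logarithm is unavoidable in general, even with full observation [1]. Our last result shows that the inequality in Theorem 1 cannot be replaced by an equation, and that neither hypothesis can simply be dropped.

**Theorem 4.** *(i) There is a communicating plant with observed costs for which $g'+v=Tv$ has no solution with $g'$ constant and $v$ bounded.*

*(ii) There is a communicating plant, not detectable, that satisfies (b) and has an initial state from which no stationary separated controller is optimal.*

*(iii) There is a plant with observed costs, violating (a), that has an initial state from which no policy is optimal.*

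## 3 Estimator Architecture

In this section and the next, the plant is detectable and a class $C$ is fixed. We do not assume (a). Define the *surplus*
$$W_n=\sum_{k<n}\big(g_C-\phi(x_k,u_k)\big).$$

The estimator runs several filters that the chosen policy cannot tell apart. It then measures how far every other filter lies from their span.

For $r\ge1$ and $\kappa>0$, consider pairs $s=(Q,\pi)$, where $Q$ is an $r\times N$ stochastic matrix and $\pi$ is a deterministic policy. Let $q$ be the first row of $Q$, and put $p_s(h)=qM_h\mathbf 1$. We call $s$ a *frame*, and write $s\in\Sigma(r,\kappa)$, if for all $a\in\mathbb R^r$ and all strings $h$:

- **(F1)** $q$ is supported in $C$, and $|aQ|\ge\kappa|a|$;
- **(F2)** $|aQM_h|=p_s(h)\,|aQ|$;
- **(F3)** the entries of $QM_h\phi_{\pi(h)}$ are equal.

Thus the rows of $Q$ are linearly independent, and they give the same output law and the same expected costs. We give policies the product topology. The three conditions are closed, so $\Sigma(r,\kappa)$ is compact and metrizable.

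If $p_s(h)>0$, put $Q_h=QM_h/p_s(h)$. Then $s_h=(Q_h,\pi_h)$ is again a frame. Moving from $s$ to $s_y$ with probability $p_s(y)$ defines a Markov chain on $\Sigma(r,\kappa)$. Its kernel $\Pi$ is Feller, because $s_y$ is continuous where $p_s(y)>0$ and the corresponding term vanishes as $p_s(y)\to0$. We write $P_s$ and $\mathbf E_s$ for the plant started from $q$ under $\pi$.

Put $\bar\phi(s)=q\phi_{\pi(\emptyset)}$. Every invariant probability measure $m$ satisfies $n\int\bar\phi\,dm\ge\min_{x\in C}V_n(e_x)$ for all $n$. Hence
$$\int\bar\phi\,dm\ge g_C. \tag{4}$$
Call $m$ *optimal* if equality holds.

The set $\Sigma(1,1)$ carries an optimal measure. To see this, start from a state of $C$ and a policy that attain $\min_{x\in C}V_n(e_x)$, average the laws of the first $n$ frames, and take a weak limit point. Also, (F1) forces $r\le N$.

We may therefore **fix the largest $r$ for which some $\Sigma(r,\kappa)$ carries an optimal measure**. Fix such a $\kappa$ and write $\Sigma=\Sigma(r,\kappa)$.

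For a row vector $v$, let $\delta(s,v)=\min_a|v-aQ|$. This is continuous on $\Sigma\times\mathbb R^N$ by (F1). When $p_s(h)>0$, the *residual* is
$$\rho(s,h)=\sum_{x\in X}\delta\Big(s_h,\ \frac{e_xM_h}{p_s(h)}\Big).$$
The sum includes the states outside $C$. The residual has three properties.

**(R1)** *For every $b\in\mathcal P$ there are $a$ and $z$ with $bM_h=p_s(h)(aQ_h+z)$ and $|z|\le\rho(s,h)$.* This is the triangle inequality.

**(R2)** *Under $P_s$, each summand of $\rho$ is a nonnegative supermartingale with mean at most one.* For every $v$ and $u$ we have $\sum_y|vM(u,y)|\le|v|$. So $|(e_x-aQ)M_h|/p_s(h)$ is a supermartingale for each $a$, and the summand is the infimum of these over $a$.

**(R3)** *$\rho(s,hh')\le\rho(s,h)\,\rho(s_h,h')$.* Write $e_xM_h/p_s(h)=aQ_h+z$ with $|z|$ minimal, and propagate along $h'$. The first term stays in the row space of the frame. The second ends within distance $|z|\rho(s_h,h')$ of that row space.

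Finally, a *prelude* consists of $i$ independent uniform inputs, with $i$ uniform on $\{0,\dots,N-1\}$. Let $\alpha$ be the least positive entry of $N^{-1}\sum_{i<N}\bar M^i$. If $C$ is reachable from the state at which a prelude starts, then the law $b$ of the state at its end satisfies
$$b\ge\alpha q\quad\text{for every distribution } q \text{ supported in } C. \tag{5}$$

## 4 Convergence of Estimates

The test follows the policy of a suitable frame and raises an alarm when the residual fails to decay.

**Theorem 5.** *For every class $C$ of a detectable plant there are a distribution $q$ supported in $C$, a deterministic policy $\pi$, a stopping time $\zeta\ge1$ of the outputs, and a constant $K$ with the following properties.*

*(i) $P_q^\pi(\zeta=\infty)\ge1/2$.*

*(ii) $\mathbf E_b^\pi W_{\theta\wedge\zeta}\ge-K$ for every $b\in\mathcal P$ and every bounded stopping time $\theta$ of the outputs.*

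The proof takes four lemmas. The first says that a frame either contracts its residual or loses surplus. It is the only place where detectability and the maximality of $r$ are used.

**Lemma 1.** *There are an integer $L\ge1$ and $\lambda>0$ such that, for all $s\in\Sigma$,*
$$\mathbf E_s\,\rho(s,y_1\cdots y_L)^{1/2}+\lambda\,\mathbf E_sW_L\le\tfrac12 .$$

*Proof.* We claim that there is $\varepsilon>0$ such that, for all large $L$ and all $s\in\Sigma$,
$$\mathbf E_sW_L\ge-\varepsilon L\quad\Longrightarrow\quad\mathbf E_s\,\rho(s,y_1\cdots y_L)^{1/2}\le\tfrac14. \tag{6}$$

Suppose not. Then there are frames $s^n$ and lengths $L_n\to\infty$ for which $\mathbf E_{s^n}W_{L_n}\ge-L_n/n$ and the conclusion of (6) fails. After passing to a subsequence, there is a fixed state $x$ whose summand in the residual has expected square root at least $1/(4N)$.

Extend the chain to $\Sigma\times\mathbb R_+^N$ by moving from $(s,v)$ to
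$$\big(s_y,\ vM(\pi(\emptyset),y)/p_s(y)\big)$$
with probability $p_s(y)$. This chain is also Feller. Start it at $(s^n,e_x)$ and average its laws over the times $k<L_n$. Since $\mathbf E|v_k|\le1$, these averages are tight.

Let $\nu$ be a weak limit point. It is invariant and satisfies $\int|v|\,d\nu\le1$. Its first marginal has mean cost at most $g_C$, so it is optimal by (4). By (R2) and Jensen's inequality, $\mathbf E\,\delta(s_k,v_k)^{1/2}\ge1/(4N)$ for all $k\le L_n$. These variables have second moments at most one, so they are uniformly integrable. Hence
$$\nu\{\delta>0\}>0. \tag{7}$$

Now run the extended chain from $\nu$. For fixed $a\in\mathbb R^r$ and $a'\in\mathbb R$, the process $Z_k=|aQ_k+a'v_k|$ is a nonnegative supermartingale, so it converges almost surely. The law of $Z_{k+1}-Z_k$ does not depend on $k$. Therefore $Z_k$ is almost surely constant in $k$.

Apply this to rational $(a,a')$ and use continuity. For $\nu$-almost every $(s,v)$ we obtain
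$$|(aQ+a'v)M_h|=p_s(h)\,|aQ+a'v| \tag{8}$$
for all $a,a'$ and all $h$ with $p_s(h)>0$. Taking $a=0$ and summing over the strings of a given length shows that $vM_h=0$ whenever $p_s(h)=0$. Thus (8) holds for every $h$.

For $v\ne0$, append the row $v/|v|$ to $Q$ to obtain a matrix $Q'$. Put $\kappa'=\min_{|a|=1}|aQ'|$, where now $a\in\mathbb R^{r+1}$, and put $\kappa'=0$ if $v=0$. By (8), $\kappa'$ is almost surely constant along the chain. By (7), the set $I=\{\kappa'\ge\kappa_0\}$ has positive measure for some $\kappa_0>0$.

The restrictions of $\nu$ to $I$ and to its complement are invariant. Applying (4) to each restriction of positive mass, after normalization, shows that $\nu(\cdot\mid I)$ has mean cost exactly $g_C$.

On $I$, the pair $(Q',\pi)$ almost surely satisfies (F1) and (F2). In particular, its first and last rows give the same output law. Detectability and bounded convergence now give
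$$\mathbf E\,\big|(q_k-v_k/|v_k|)\phi_{u_k}\big|\to0$$
for the chain started from $\nu(\cdot\mid I)$. This expectation does not depend on $k$, so it is zero for every $k$. That is (F3).

The image of $\nu(\cdot\mid I)$ under $(s,v)\mapsto(Q',\pi)$ is therefore an optimal invariant measure on $\Sigma(r+1,\kappa_0)$. This contradicts the choice of $r$ and proves (6).

Put $\lambda=\sqrt N/(\varepsilon L)$. By (1), $\max_s\mathbf E_sW_L\le o(L)$, so we can choose $L$ large enough that $\lambda\mathbf E_sW_L\le1/4$ for all $s$. If the premise of (6) holds, the lemma follows. If it fails, then $\lambda\mathbf E_sW_L<-\sqrt N$, while $\mathbf E_s\rho^{1/2}\le\sqrt N$ by (R2). ∎

From now on we group time into blocks of length $L$. Let $h^j$ be the first $jL$ outputs, and write
$$S_j=s_{h^j},\qquad \rho_j=\rho(s,h^j),\qquad W^j=W_{jL}.$$
The stopping times $\sigma$ and $\tau$ below count blocks. For $j_0\ge2$, the *alarm time* is
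$$J=\inf\{j\ge j_0:\ p_s(h^j)=0\ \text{ or }\ \rho_j>j^{-2}\}.$$

**Lemma 2.** *Let $D\ge0$. For all sufficiently large $j_0$, depending only on $D$ and $\lambda$, the following holds. If $s\in\Sigma$ and $\tau\le\infty$ is a stopping time such that $\mathbf E_sW^\sigma\ge-D$ for every bounded stopping time $\sigma\le\tau$, then $P_s(J<\tau)\le1/2$.*

*Proof.* Let $R_j$ be the residual of the frame $S_j$ along the next block of outputs, and put $G_j=1-R_j^{1/2}$. Then $G_j\le1$ and $R_j\le e^{-2G_j}$. Lemma 1 gives
$$\mathbf E_s[G_j\mid h^j]\ge\tfrac12+\lambda\,\mathbf E_s[W^{j+1}-W^j\mid h^j].$$

For $n\ge2$, let $\sigma_n$ be the first $j$ with $\sum_{i<j}G_i\ge2\log n$. Summing the last inequality up to $\sigma=\sigma_n\wedge\tau\wedge n$ gives
$$2\log n+1\ge\tfrac12\mathbf E_s\sigma-\lambda D.$$
Therefore
$$P_s(\sigma_n\wedge\tau>n)\le\frac{4\log n+2+2\lambda D}{n}. \tag{9}$$

By (R3), $\rho_{\sigma_n}\le n^{-4}$ when $\sigma_n$ is finite. The maximal inequality for the supermartingale $\rho_j$ then gives
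$$P_s\Big(\sigma_n<\infty,\ \sup_{j\ge\sigma_n}\rho_j>(2n)^{-2}\Big)\le4n^{-2}. \tag{10}$$

If $\rho_j>j^{-2}$ for some $j<\tau$ with $n\le j<2n$, then one of the events in (9) and (10) occurs. The sum of their bounds over $n=j_0,2j_0,4j_0,\dots$ tends to zero as $j_0\to\infty$. ∎

Until the alarm, the surplus predicted by a frame is nearly correct for every initial distribution.

**Lemma 3.** *Let $s=(Q,\pi)\in\Sigma$, and let $\sigma$ be a bounded stopping time with $j_0\le\sigma\le J$ on every output sequence. For $j\ge j_0$, put $\Psi_j=\mathbf E_s[W^\sigma-W^j\mid h^j]$ when $j<\sigma$, and $\Psi_j=0$ otherwise. If $|\Psi_j|\le\Gamma$ always, then for every $b\in\mathcal P$,*
$$\mathbf E_b^\pi[W^\sigma-W^{j_0}]\ge\mathbf E_b^\pi\Psi_{j_0}-\frac{L+2\Gamma}{j_0-1}.$$

*Proof.* We have
$$W^\sigma-W^{j_0}-\Psi_{j_0}=\sum_{j\ge j_0}1_{\{j<\sigma\}}\big(W^{j+1}-W^j+\Psi_{j+1}-\Psi_j\big).$$
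Fix a string $h$ of $j$ blocks on which $j<\sigma$. Let $\omega(x)$ be the expectation of the bracket when the next block starts in state $x$ under $\pi_h$.

By the definition of $\Psi_j$, the first row of $Q_h$ annihilates $\omega$. By (F2) and (F3), so does every other row. The entries of $\omega$ differ by at most $L+2\Gamma$, and a convex combination of them is zero. Hence $\max_x|\omega(x)|\le L+2\Gamma$.

The contribution of $h$ to the expectation under $b$ is $bM_h\omega$. Since $j<J$, property (R1) gives
$$|bM_h\omega|\le p_s(h)\,j^{-2}(L+2\Gamma).$$
Sum over $h$ and then over $j\ge j_0$. ∎

Let $f(s)=\mathbf E_sW_L$, and define continuous functions on $\Sigma$ by
$$\Phi_0=0,\qquad\Phi_{n+1}=\max\{0,\ f+\Pi^L\Phi_n\}.$$
They increase with $n$. The value $\Phi_n(s)$ is the largest expected surplus obtainable by stopping within $n$ blocks.

**Lemma 4.** *The functions $\Phi_n$ are uniformly bounded.*

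*Proof.* Choose $j_0\ge1+8/\alpha$ large enough for Lemma 2 with $D=0$. Fix $n$, and let $s$ attain $\Gamma=\max_\Sigma\Phi_n$. Let $\tau\le n$ be the first $j$ at which $p_s(h^j)=0$ or $\Phi_{n-j}(S_j)=0$.

For a stopping time $\sigma\le\tau$, the recursion for $\Phi$ gives, on $\{j\le\sigma\}$,
$$\mathbf E_s[W^\sigma-W^j\mid h^j]=\Phi_{n-j}(S_j)-\mathbf E_s[\Phi_{n-\sigma}(S_\sigma)\mid h^j]. \tag{11}$$
The right side lies in $[-\Gamma,\Gamma]$. For $j=0$ it is nonnegative, because $s$ is a maximizer. Lemma 2 therefore gives $P_s(J<\tau)\le1/2$, and (11) then gives $\mathbf E_sW^{J\wedge\tau}\ge\Gamma/2$.

Take $\sigma=\max\{j_0,J\wedge\tau\}$ and define $\Psi_j$ as in Lemma 3. Then $|\Psi_j|\le\Gamma$ by (11), and
$$\mathbf E_s\Psi_{j_0}=\mathbf E_s[W^{J\wedge\tau}-W^{j_0\wedge\tau}]\ge\Gamma/2-j_0L.$$
Let $\sigma'=\sigma$ when $\Psi_{j_0}>0$, and $\sigma'=j_0$ otherwise. Lemma 3 applies to $\sigma'$, with $\Psi_{j_0}$ replaced by its positive part.

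Consider a cycle that consists of a prelude followed by $\sigma'$ blocks of $\pi$. Start it at any state of $C$. By (5), the law $b$ after the prelude satisfies $\mathbf E_b^\pi\Psi_{j_0}^+\ge\alpha\mathbf E_s\Psi_{j_0}^+$. So the expected surplus of the cycle is at least
$$-N-j_0L+\alpha\Big(\frac\Gamma2-j_0L\Big)-\frac\alpha8(L+2\Gamma)\ \ge\ \frac{\alpha\Gamma}4-N-3j_0L.$$

Call the right side $d$, and let $\ell$ bound the length of a cycle. If $d>0$, repeating the cycle inside the closed set $C$ gives $\mathbf EW_t\ge dt/\ell-\ell$ for all $t$. This contradicts (1). Hence $\Gamma\le4(N+3j_0L)/\alpha$, and this bound does not depend on $n$. ∎

*Proof of Theorem 5.* Let $\Phi=\lim\Phi_n$ and $\Gamma=\sup\Phi$. Then $\Phi\ge f+\Pi^L\Phi$. An optimal measure $m$ is invariant and has $\int f\,dm=0$, so equality holds $m$-almost everywhere.

By invariance, we can choose a frame $s=(Q,\pi)$ such that equality holds at every $S_j$, $P_s$-almost surely. For every bounded stopping time $\sigma$ we then have, on $\{j\le\sigma\}$,
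$$\mathbf E_s[W^\sigma-W^j\mid h^j]=\Phi(S_j)-\mathbf E_s[\Phi(S_\sigma)\mid h^j]\in[-\Gamma,\Gamma]. \tag{12}$$

Choose a new $j_0$ from Lemma 2 with $D=\Gamma$. Let $q$ be the first row of $Q$, and put $\zeta=JL$. Lemma 2 with $\tau=\infty$ proves (i).

For (ii), take $\sigma=J\wedge\max\{j_0,\lceil\theta/L\rceil\}$. Lemma 3 and (12) give
$$\mathbf E_b^\pi[W^\sigma-W^{j_0}]\ge-L-3\Gamma.$$
On every path, $W_{\theta\wedge\zeta}$ differs from $W^\sigma-W^{j_0}$ by at most $(j_0+1)L$. Thus (ii) holds with $K=3\Gamma+(j_0+2)L$. ∎

## 5 Convergence of Costs

A *trial* for the class $C$ is a prelude followed by the policy of Theorem 5, run until $\zeta$. Choose one constant $K$ that works for all classes. Trials have two properties, whatever happened before them.

**(T1)** *If $C$ is reachable from the current state, the trial never ends with probability at least $\alpha/2$.* This follows from (5) and Theorem 5(i).

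**(T2)** *The conditional expected sum of $\phi-g_C$, over the part of the trial that precedes any bounded stopping time, is at most $N+K$.* The prelude contributes at most $N$. For the rest, condition on the controller's information at the end of the prelude. No further random draws occur during the trial, so Theorem 5(ii) applies with $b$ equal to the conditional law of the state.

*Proof of Theorem 1.* Assume (a). Let $\pi^\circ$ be the policy that runs trials one after another, choosing a class uniformly at random each time. Some class is reachable from every state, and there are at most $N$ classes. By (T1), the expected number of trials is at most $2N/\alpha$. By (T2),
$$\mathbf E_b^{\pi^\circ}\sum_{k<\theta}\big(\phi(x_k,u_k)-g\big)\le H:=\frac{2N(N+K)}{\alpha} \tag{13}$$
for every $b$ and every bounded stopping time $\theta$.

Given $n$, let $\theta\le n$ be the first $k$ with $w_{n-k}(b_k)=0$. For $k<\theta$, recursion (3) gives
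$$w_{n-k}(b_k)\le\mathbf E\big[\phi(x_k,u_k)-g+w_{n-k-1}(b_{k+1})\ \big|\ \text{information at time }k\big]$$
under any policy. Summing under $\pi^\circ$ and using (13) gives $w_n(b)\le H$. This proves (c).

Assume (c). The functions $w_n$ are continuous and increase to a bounded Borel function $w\ge0$. Since $U$ and $Y$ are finite, we may pass to the limit in (3) to obtain $g+w\ge Tw$, and a Borel minimizer $\mu^*$ exists. Under any such minimizer,
$$\mathbf E_b\sum_{k<n}\big(\phi(x_k,u_k)-g\big)\le w(b)-\mathbf E_bw(b_n)\le\sup w.$$
This proves (d). Finally, (d) implies (b), and (b) implies (a), both by (1). ∎

*Proof of Theorem 2.* Take $H$ from (13), so that $0\le w\le H$.

For (i), replace $\mu^*(b_k)$ by a uniform input with probability $|U|\eta$. The conditional mean of $\phi-g+w(b_{k+1})-w(b_k)$ is at most zero under $\mu^*$ and at most $H+1$ under any input. Summing over time gives the bound.

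For (ii), restart $\pi^\circ$ every $\Delta$ steps and apply (13). This is possible because $\pi^\circ$ does not depend on the initial distribution.

For (iii), use the same restarted policy. Given the whole past, including the hidden states, the cost of a period lies in $[0,\Delta]$ and has mean at most $\Delta g+H$. Hoeffding's lemma bounds the risk-sensitive rate by $g+H/\Delta+\Delta/(8\gamma)$. Take $\Delta=\lceil\sqrt\gamma\,\rceil$. The lower bound is Jensen's inequality. ∎

*Proof of Theorem 3.* The members of the family are the classes of their disjoint union. Number them so that $g_1\le g_2\le\cdots$, and take $N,\alpha,K$ for the union.

Use epochs of lengths $\ell_e=2^{2^e}$, $e\ge0$. In epoch $e$, run $n_e=\lceil(2/\alpha)\log\ell_e\rceil$ successive trials for plant 1, then $n_e$ for plant 2, and so on. Abandon the current trial when the epoch ends. If all the trials end before that, use arbitrary inputs.

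Let the true plant be $i$. A trial for a plant $i'\le i$ has $g_{i'}\le g_i$. By (T2), these trials together contribute at most $in_e(N+K)$ to the expected excess over $g_i$, even if the epoch is cut short at time $n$. By (T1), the probability of completing all the trials for plant $i$ is at most $(1-\alpha/2)^{n_e}\le1/\ell_e$. So the rest of the epoch contributes at most one.

The epochs begun before time $n$ satisfy $\sum_e\log\ell_e\le4\log n$, which gives the bound. If the $g_i$ are equal, apply Theorem 1 to the union. ∎

*Proof of Theorem 4.* (i) The state consists of a fault indicator $z\in\{0,1\}$ and four bits $\beta_1,\dots,\beta_4$. There are three inputs.

- *Wait.* The bits equal to one survive independently with probabilities $2^{-3},2^{-4},2^{-6},2^{-6}$ respectively, and otherwise become zero. The output is blank and the cost is zero.
- *Run.* First, $z$ is set to one if $\beta_4=1$. The output is then $(\xi,\beta_2,\beta_3)$, where $\xi=\pm1$ has mean $z\beta_1/2$. The cost is $2\xi-\beta_2+\beta_3$. All four bits then return to one.
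- *Repair.* The value of $z$ is replaced by a fair bit, and the four bits return to one. The output is blank and the cost is one.

The plant is communicating and its cost is observed. An affine change puts the cost in $[0,1]$ without affecting the conclusion.

Start from the distribution $b^\circ$ produced by a repair. Let $p>0$ be the current conditional probability that $z=1$. We show that the expected cost of every step is at least the expected increase of $1/p$. This is clear for waiting and repairing.

Consider a run after exactly $k$ consecutive waits, and put $t=2^{-k}$. Given the past, the four bits are independent of each other and of $z$, with means $t^3,t^4,t^6,t^6$. Just before the output, the fault probability is $p'=p+(1-p)t^6$. Thus
$$\frac1p-\frac1{p'}\ge t^6\Big(\frac1{p'^2}-\frac1{p'}\Big).$$
For the fault probability $p''$ after the output, Bayes' rule gives
$$\mathbf E\frac1{p''}=\frac1{p'}\Big(1+\frac{(1-p')^2t^6}{4-t^6}\Big)\le\frac1{p'}\Big(1+\frac{t^6}3\Big).$$
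The expected cost of the run is $p't^3-t^4+t^6$. The arithmetic-geometric mean inequality gives $t^4\le p't^3+t^6/(2p'^2)$. So the expected cost minus the expected increase of $1/p$ is at least
$$t^6\Big(1+\frac1{2p'^2}-\frac4{3p'}\Big)\ge\frac{t^6}9>0.$$
Since $1/p$ starts at two and never falls below one, $V_n(b^\circ)\ge-1$ for all $n$.

Now start in the known state $x^\circ$ with $z=0$ and all four bits equal to one. For $k\ge1$, repeat $m=2^{5k-1}$ times the pattern of $k$ waits and one run, and then wait forever. At each run the fault probability is at most $mt^6$. The total expected cost is therefore at most
$$m^2t^9-mt^4+mt^6\le1-2^{k-2}.$$
Hence $V_n(e_{x^\circ})\to-\infty$.

A bounded solution of $g'+v=Tv$ would make $V_n-ng'$ uniformly bounded, and so would bound $V_n(b^\circ)-V_n(e_{x^\circ})$. No such solution exists. By Abel summation, the discounted value at $b^\circ$ is also at least $-1$, while the discounted value at $x^\circ$ tends to $-\infty$ as the discount factor tends to one.

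(ii) The state consists of $z\in\{0,1\}$ and a mode, open or locked. There is one output, and the inputs are *clean* and *lock*.

- In the open mode the cost is one. Cleaning sets $z$ to zero with probability $1/2$ and otherwise leaves it unchanged. Locking changes the mode to locked.
- In the locked mode the cost is $z$. Locking changes nothing. Cleaning leads to $(1,\text{open})$.

The plant is communicating. Cleaning $k+1$ times and then locking forever has average cost at most $2^{-k}$ from any initial distribution. So (b) holds with limit zero.

From $(1,\text{open})$, the information state evolves deterministically. A stationary separated controller either never locks, or stays locked forever with a positive probability that $z=1$, or returns periodically to the initial state. In each case its average cost is positive. By Theorem 1, the plant is not detectable.

(iii) In the last example, make the locked states absorbing and let the output report the cost incurred. The two classes have optimal average costs zero and one, so (a) fails. From $(1,\text{open})$, the infimum of the average cost is still zero. But outputs carry no information before locking. Every policy therefore either almost surely stays open or, with positive probability, locks while $z=1$. Its average cost is positive in both cases. ∎

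## 6 Conclusions and Future Work

For detectable hidden Markov models with finite state, input and output sets, a constant optimal average cost is enough for exact separated control with bounded excess cost. Resets, filter stability and persistent randomization are not needed. The test behind this result also solves the combined estimation and control problem for finite, jointly detectable families of communicating plants, with logarithmic excess cost.

Two limitations remain. The block length in Lemma 1 comes from a compactness argument, so our constants are not explicit and we do not show that they are uniform over nearby plants. Also, Theorem 2(iii) describes the risk-sensitive problem only near its risk-neutral limit. We do not know whether every detectable communicating plant has an exactly optimal stationary risk-sensitive controller for all sufficiently large $\gamma$.
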